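\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\trCov}{\operatorname{tr}\operatorname{Cov}}

\title{A Short Proof of the Local Convergence Bound for\\
Stochastic Inexact Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the local convergence bound for
stochastic inexact Newton methods with gradient norm forcing from
[T. O'Leary-Roseberry, N. Alger, and O. Ghattas, arXiv:1905.06738, Theorem 3.1].
The proof uses one integral, one variance inequality, and one identity. It
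removes a term from the bound and the restriction on the radius of the
neighborhood. The theorem is false as printed, chiefly because of its formula for
a constant $\mu$. We give counterexamples, and prove it with the constants
understood as its original proof uses them. The same identity handles low rank
Newton methods and, together with Ptolemy's inequality, the CG, MINRES, and GMRES
solvers.
\end{abstract}

\noindent\textbf{Key words.} Stochastic optimization, inexact Newton methods,
subsampling, Krylov methods, Ptolemy's inequality.

\smallskip
\noindent\textbf{AMS subject classifications.} 49M15, 65F10, 65K10, 90C15, 90C26.

\section{Introduction}

The problem studied in this paper is the minimization of a regularized expected
risk,
\begin{equation}
  \min_{w\in\R^d}\ \Fb(w)=F(w)+\frac{\gamma}{2}\|w\|^2,
  \qquad F(w)=\int \ell(w;x,y)\,d\nu(x,y),
\end{equation}
where $\gamma>0$, $\nu$ is the law of the data, and the loss $\ell$ need not be
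convex in $w$. A stochastic inexact Newton method draws a gradient batch $X_k$
and a Hessian batch $S_k$, and sets
\begin{equation}\label{eq:iteration}
  w_{k+1}=w_k+\alpha_kp_k,\qquad
  \nabla^2\Fb_{S_k}(w_k)\,p_k\approx-\nabla\Fb_{X_k}(w_k).
\end{equation}
A local analysis has to account for four sources of error:
\begin{enumerate}[itemsep=0pt]
  \item Variation of the Hessian between $w_k$ and the solution
  \item Sampling of the Hessian
  \item Sampling of the gradient
  \item Early termination of the linear solve
\end{enumerate}

Sources 1 and 4 are the subject of the deterministic theory of Dembo et al.\
\cite{DES} and of Eisenstat and Walker \cite{EW}. C\u{a}tina\c{s} shows that
perturbations of the Newton system can be regarded as residuals \cite{Cat}, and
Ye et al.\ analyze subsampled methods from the inexact Newton viewpoint
\cite{YLZ}. Roosta-Khorasani and Mahoney obtain local rates with high probability
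\cite{RM}. Bollapragada et al.\ obtain rates in expectation, both for exact solves
and for conjugate gradient (CG) solves with an exact gradient \cite{BBN}. Berahas
et al.\ refine the CG estimate, starting from the same lemmas \cite{BeBN}, and
Bellavia et al.\ prove mean square convergence and derive adaptive forcing terms
\cite{BKK}.

O'Leary-Roseberry et al.\ treat all four sources together, with an arbitrary step
length \cite{OAG}. Their main result, \cite[Theorem 3.1]{OAG}, bounds the expected
error after one step for any linear solver whose relative residual is at most the
norm of the sampled gradient. Three companion theorems concern particular solvers.
Their proof, which is the only one we know of, builds on lemmas from \cite{BBN}
and \cite{EW}.

Here we prove the bound directly, by comparing $p_k$ with the Newton direction
formed from the sampled Hessian and the \emph{exact} gradient. Sources 1 and 2 are
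then the bias and the variance of a single sample mean, and sources 3 and 4 form a
single residual. The argument (Appendix~\ref{app:main}) quotes no lemma and gives
a smaller linear coefficient. The statement in \cite{OAG} must first be
corrected, and we list every change in Section~\ref{sec:main}. The companion
bounds, also corrected where necessary, follow from the same comparison.

\section{Background}

Notation: $\|\cdot\|$ is the Euclidean norm or the operator norm it induces,
$\preceq$ is the semidefinite order, and $B_\delta(w)$ is the ball with center $w$
and radius $\delta$. We write $F_i(w)=\ell(w;x_i,y_i)$, and $F_S$ for the average
of the $F_i$ over a batch $S$ of size $N_S$. A bar over any of these functions
adds $\frac\gamma2\|w\|^2$.

The symbol $\E_k$ denotes expectation over the randomness of iteration $k$, given
the past. As in \cite{OAG}, the batch sizes and the step length $\alpha_k>0$ are
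constants under $\E_k$. Each batch consists of independent draws from $\nu$ or,
when $\nu$ is uniform on a finite data set, may be drawn uniformly without
replacement. Sampled derivatives are unbiased: $\E[\nabla F_i]=\nabla F$ and
$\E[\nabla^2F_i]=\nabla^2F$. The two batches may depend on each other, so
$S_k\subset X_k$ is allowed.

We take $F$ to be twice continuously differentiable and use the assumptions of
\cite{BBN,OAG} in the following form, for all $w,z\in\R^d$.
\begin{enumerate}[label=A\arabic*,itemsep=2pt]
  \item (Upper curvature bound) $\nabla^2\Fb_S(w)\preceq L_{N_S}I$ for every batch $S$.
  \item (Gradient variance) $\trCov(\nabla F_i(w))\le v^2$.
  \item (Lipschitz Hessian) $\|\nabla^2F(w)-\nabla^2F(z)\|\le M\|w-z\|$.
  \item (Hessian variance) $\|\E[(\nabla^2F_i(w)-\nabla^2F(w))^2]\|\le\sigma^2$.
\end{enumerate}
Given a point $w^*$ and an iteration $k$, we abbreviate
\begin{gather*}
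  e=w_k-w^*,\qquad g=\nabla\Fb(w_k),\qquad
  \hat g=\nabla\Fb_{X_k}(w_k),\qquad H=\nabla^2\Fb_{S_k}(w_k),\\
  L=L_{N_{S_k}},\qquad s=\frac{\sigma}{\sqrt{N_{S_k}}},\qquad
  t=\frac{v}{\sqrt{N_{X_k}}}.
\end{gather*}
Of these quantities, only $\hat g$ and $H$ are random under $\E_k$.

\section{Inexact Newton Methods}\label{sec:main}

The main theorem asks nothing of the linear solver beyond its stopping test.

\begin{theorem}[Local bound under gradient norm forcing]\label{thm:main}
Suppose that $\nabla\Fb(w^*)=0$, that A1--A4 hold, and that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item $w_k\in B_\delta(w^*)$ for some $\delta>0$,
  \item $-\epsilon_HI\preceq\nabla^2F_{S_k}(w)$ for every $S_k$ and every
        $w\in B_\delta(w^*)$,
  \item $m:=\gamma-\epsilon_H>0$,
  \item $\|Hp_k+\hat g\|\le\eta_k\|\hat g\|$ with $\eta_k\le\|\hat g\|$.
\end{enumerate}
Let $\mu\ge0$ be any number such that
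\begin{equation}\label{eq:mu}
  \|\nabla\Fb(w_k)\|\le\mu\|w_k-w^*\|.
\end{equation}
Then
\begin{equation}\label{eq:bound}
  \E_k\|w_{k+1}-w^*\|\le c_0+c_1\|w_k-w^*\|+c_2\|w_k-w^*\|^2,
\end{equation}
where
\begin{equation}\label{eq:constants}
  c_0=\frac{\alpha_kt(1+t)}{m},\qquad
  c_1=\frac{L|1-\alpha_k|+s}{m},\qquad
  c_2=\frac1m\Big(\frac M2+\alpha_k\mu^2\Big).
\end{equation}
Moreover, \eqref{eq:mu} always holds with $\mu=L$ and with
$\mu=\|\nabla^2\Fb(w^*)\|+M\delta/2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The expressions for $c_0$ and $c_2$ are
those of \cite[Theorem 3.1]{OAG}. That theorem has a further term
$2\alpha_kt\mu/m$ in $c_1$. It also requires $\delta<2\mu/L$ and positivity of the
dominant eigenvalues of the sampled Hessians. None of these is needed. The
remaining differences are corrections.
\begin{enumerate}
  \item \emph{The constant $\mu$.} With $A=\nabla^2\Fb(w^*)$, the printed value is
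  \[
    \mu_0=\min\{\|A\|^{-1},\|A^{-1}\|\}=\|A\|^{-1}.
  \]
  The only property of $\mu$ used in the original proof is \eqref{eq:mu}, quoted
  there from \cite[Lemma 1.2]{EW}. The value $\mu_0$ need not have this property,
  and with it the theorem is false (Section~\ref{ex:mu}). Theorem~\ref{thm:main}
  covers every $\mu$ that has the property. This includes $\mu_0$ when $L\le1$,
  since then $\mu_0\ge1/L\ge L$.

  \item \emph{The regularizer.} In \cite{OAG}, stationarity and A1 are stated for
  $F$ but applied to $\Fb$. We state them for $\Fb$; otherwise the theorem is
  false (Section~\ref{ex:reg}). A bound on the unregularized Hessians gives A1
  after $\gamma$ is added to it.

  \item \emph{Two misprints.} Condition (d) is printed with $Hp_k-\hat g$; we use
  the sign in the definition of the method \cite[(3.1)]{OAG}. Assumption A3 is
  printed with $\|w-z\|^2$, which forces $\nabla^2F$ to be constant. Our A3 is the
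  weaker condition of \cite{BBN}.
\end{enumerate}

\subsection{Low Rank Newton Methods}

These methods replace $\nabla^2F_{S_k}(w_k)$ by a matrix $H_k^{(r)}$ of rank $r$
and solve the regularized system exactly.

\begin{theorem}[Local bound for low rank Newton]\label{thm:lowrank}
Suppose that $\nabla\Fb(w^*)=0$, that A2--A4 hold, and that $\mu$ satisfies
\eqref{eq:mu}. Let $H_k^{(r)}\succeq0$, let
$p_k=-(H_k^{(r)}+\gamma I)^{-1}\hat g$, and put
$\Delta=\E_k\|H_k^{(r)}-\nabla^2F_{S_k}(w_k)\|$. Then \eqref{eq:bound} holds with
\begin{equation}
  c_0=\frac{\alpha_kt}{\gamma},\qquad
  c_1=\frac{\mu|1-\alpha_k|+\Delta+s}{\gamma},\qquad
  c_2=\frac{M}{2\gamma}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lowrank}. Order the eigenvalues $\lambda_j$ of
$\nabla^2F_{S_k}(w_k)$ by decreasing magnitude. If the first $r$ are positive, as
\cite{OAG} assumes, then exact truncation gives $H_k^{(r)}\succeq0$ and
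$\Delta=\E_k|\lambda_{r+1}|$. For a randomized semidefinite approximation, any
bound on its expected error may be substituted for $\Delta$. The denominators in
\cite[Theorem 3.2]{OAG} are $|\E_k\lambda_r+\gamma|$ instead of $\gamma$. That
version is false (Section~\ref{ex:lowrank}).

\subsection{Inexact Newton-Krylov Methods}

A Krylov iterate depends nonlinearly on the right-hand side, so it is not evident
how gradient noise passes through a truncated solve. The next theorem gives the
same noise term as for an exact solve.

\begin{theorem}[Local bound for Newton CG, MINRES, and GMRES]\label{thm:krylov}
Assume the hypotheses of Theorem~\ref{thm:main} other than (d). Let $p_k$ result
from $r\ge1$ steps of CG, MINRES, or unrestarted GMRES on $Hp=-\hat g$, starting
from zero. Let $\kappa$ be a nonrandom upper bound on the condition number of $H$,
such as $L/m$, and put
\[
  \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
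  \theta=\frac{2\rho^r}{1+\rho^{2r}}.
\]
Then \eqref{eq:bound} holds with
\begin{equation}
  c_0=\frac{\alpha_kt}{m},\qquad
  c_1=\frac{L|1-\alpha_k|+s+\alpha_k\theta\mu}{m},\qquad
  c_2=\frac{M}{2m}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:krylov}.

\begin{remark}
Taking $\mu=L$ gives the CG bound of \cite[Theorem 3.4]{OAG}, with $\theta$ in
place of the larger factor $2\sqrt\kappa\rho^r$. The proof there bounds the CG
error by a multiple of $\|w_k-w^*\|$. This is valid for an exact gradient but not
for a sampled one, as the case $w_k=w^*$ shows. Lemma~\ref{lem:ptolemy} closes the
gap. (That theorem states (b) only at $w_k$. We use (b) at other points only to get
$\|g\|\le L\|e\|$, which its proof also uses.)
\end{remark}

\begin{remark}
For MINRES and GMRES, take $\kappa=L/m$ and $\mu=L_{N_{X_k}}$, which satisfies
\eqref{eq:mu} for the same reason as $L$. Then $\theta$ is at most either solver
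coefficient $\mathcal E$ of \cite[Theorem 3.5]{OAG}. Indeed, the GMRES coefficient
is $\theta$ times factors that are at least one, and for MINRES
\[
  \theta\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^r\le(1-\kappa^{-2})^{r/2}=\mathcal E.
\]
We therefore obtain the bound derived in the proof of that theorem, without its
assumption A5 on the sampled gradients at $w^*$ and without the resulting term in
$c_0$. The printed statement divides the terms containing $\mathcal E$ by $m$ once
more than its proof does, and follows from ours when $m\le1$. The extra division
cannot be right in general: scaling a deterministic quadratic $\Fb$ by a large
constant sends those terms to zero and leaves the iterates unchanged.
\end{remark}

\subsection{Comparing the proofs}

The proof of \cite[Theorem 3.1]{OAG} passes through Lemmas A.1 and A.2 of that
paper, Lemmas 2.2 and 2.3 of \cite{BBN}, an estimate inside the proof of
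\cite[Theorem 2.1]{BBN}, and \cite[Lemma 1.2]{EW}. Written out, it makes three
estimates along the segment from $w^*$ to $w_k$: one for the Taylor remainder, one
for the step length, and one for the forcing term. Here all three are read off
from one matrix, the Hessian averaged over the segment. It also makes two variance
computations and a separate estimate of $\E_k\|\hat g\|^2$ by the triangle
inequality. Here these are instances of one bias--variance inequality, which
absorbs the Taylor remainder as a bias. Since bias and noise are orthogonal, the
cross term $2\alpha_kt\mu/m$ never appears.

The tools are classical, and the gain is in how few of them are needed. The
averaged Hessian is standard in the analysis of Newton's method \cite{OR}.
Measuring the Hessian sampling error only along $e$ is due to
\cite[Lemma 2.3]{BBN}, and counting gradient error as part of the residual is in
the spirit of \cite{Cat,YLZ}. We have not seen Ptolemy's inequality used as in
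Theorem~\ref{thm:krylov}.

\section{Examples}

The following examples show that the corrections are necessary. In
Sections~\ref{ex:mu} and~\ref{ex:reg} we take $d=1$ and $F_i=F$, so that
$v=\sigma=0$.

\subsection{The gradient growth constant}\label{ex:mu}

Let $F(w)=w^2/2$, $\gamma=2$, $\epsilon_H=1/2$, and $M=1$. Then $w^*=0$, $L=3$,
$m=3/2$, and $\mu_0=1/3$. Take $\delta=1/5<2\mu_0/L$, $w_k=1/10$, and
$\alpha_k=1$. The direction $p_k=-w_k+3w_k^2$ has residual $9w_k^2=g^2$, so it
satisfies (d) with $\eta_k=0.3$. It gives $w_{k+1}=3w_k^2$, whereas the printed
bound is $\frac{11}{27}w_k^2$.

Under the Lipschitz form of A3, it is not enough to replace $\mu_0$ by
$\max\{\|A\|,\|A^{-1}\|\}$. Let $\gamma=0.98$ and $\epsilon_H=0.02$, and choose $F$
so that
\[
  \Fb'(0)=0,\qquad
  \Fb''(w)=1+\operatorname{dist}\big(w,\tfrac45\mathbb Z\big).
\]
Then $F$ is strongly convex, $w^*=0$, $A=1$, $M=1$, $L=1.4$, and $m=0.96$. Both
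formulas give $\mu=1$. Take $\delta=1$, $w_k=0.8$, and $\alpha_k=1$, so that $H=1$
and $g=0.96$. The direction $p_k=-g-g^2$ satisfies (d) and gives
$|w_{k+1}|=1.0816$, whereas the bound with $\mu=1$ equals $1$.

\subsection{The regularizer}\label{ex:reg}

In the quadratic example, an exact solve with $\alpha_k=1/2$ gives
$w_{k+1}=w_k/2$. The unregularized curvature bound $L=1$ would give $c_0=0$ and
$c_1=1/3$. Thus \eqref{eq:bound} would fail for small $w_k\ne0$, whatever fixed
$\mu$ is used. Next let $F(w)=(w-1)^2/2$ and $\gamma=2$, and let $w_k=w^*=1$ be the
stationary point of $F$. The right side of \eqref{eq:bound} is zero, but the full
Newton step for $\Fb$ moves to $1/3$.

\subsection{The low rank denominator}\label{ex:lowrank}

Let $d=2$, $r=1$, and $F_i(a,b)=a^2/2+\xi_ib$, where $\xi_i=\pm1$ with equal
probability, so that $v=1$. Take batches of size one, $\alpha_k=1$, and
$w_k=w^*=0$. Then $H_k^{(1)}=\operatorname{diag}(1,0)$ and
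$\|w_{k+1}\|=1/\gamma$. The bound in \cite[Theorem 3.2]{OAG} is $1/(1+\gamma)$.

\section{Conclusion}

We have derived the corrected local bounds of \cite{OAG} from one identity. After
that identity, a solver is analyzed by estimating the distance from its output to
$-H^{-1}g$. For gradient norm forcing this takes the triangle inequality, and for
Krylov solvers it takes Ptolemy's inequality. Like the original results, ours
concern a single step taken from a region where the regularized sampled Hessians
(or their low rank replacements) are positive definite. They do not assert that
later iterates remain in that region.

\begin{thebibliography}{99}

\bibitem{BKK} S. Bellavia, N. Kreji\'c, and N. Krklec Jerinki\'c,
\emph{Subsampled inexact Newton methods for minimizing large sums of convex
functions}, arXiv:1811.05730, 2018.

\bibitem{BeBN} A. S. Berahas, R. Bollapragada, and J. Nocedal,
\emph{An investigation of Newton-sketch and subsampled Newton methods},
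arXiv:1705.06211, 2017.

\bibitem{BBN} R. Bollapragada, R. H. Byrd, and J. Nocedal,
\emph{Exact and inexact subsampled Newton methods for optimization},
IMA J. Numer. Anal., 39 (2019), pp.~545--578; arXiv:1609.08502.

\bibitem{Cat} E. C\u{a}tina\c{s},
\emph{The inexact, inexact perturbed, and quasi-Newton methods are equivalent
models}, Math. Comp., 74 (2005), pp.~291--301.

\bibitem{DES} R. S. Dembo, S. C. Eisenstat, and T. Steihaug,
\emph{Inexact Newton methods}, SIAM J. Numer. Anal., 19 (1982), pp.~400--408.

\bibitem{EW} S. C. Eisenstat and H. F. Walker,
\emph{Choosing the forcing terms in an inexact Newton method},
SIAM J. Sci. Comput., 17 (1996), pp.~16--32.

\bibitem{OAG} T. O'Leary-Roseberry, N. Alger, and O. Ghattas,
\emph{Inexact Newton methods for stochastic nonconvex optimization with
applications to neural network training}, arXiv:1905.06738, 2019.

\bibitem{OR} J. M. Ortega and W. C. Rheinboldt,
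\emph{Iterative Solution of Nonlinear Equations in Several Variables},
Academic Press, 1970.

\bibitem{RM} F. Roosta-Khorasani and M. W. Mahoney,
\emph{Sub-sampled Newton methods II: Local convergence rates},
arXiv:1601.04738, 2016.

\bibitem{Saad} Y. Saad,
\emph{Iterative Methods for Sparse Linear Systems}, 2nd ed., SIAM, 2003.

\bibitem{YLZ} H. Ye, L. Luo, and Z. Zhang,
\emph{Revisiting sub-sampled Newton methods}, arXiv:1608.02875, 2016.

\end{thebibliography}

\appendix

\section{Proofs of the Local Bounds}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\emph{The integral.} Put $B=\int_0^1\nabla^2\Fb(w^*+\tau e)\,d\tau$. By
stationarity of $w^*$ and A3,
\begin{equation}\label{eq:B}
  g=Be,\qquad
  \|B-\nabla^2\Fb(w)\|\le\tfrac M2\|e\|\quad\text{for }w\in\{w^*,w_k\}.
\end{equation}
On $B_\delta(w^*)$ the matrices $\nabla^2\Fb_{S_k}$ lie between $mI$ and $LI$, by
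A1 and (b). So does $B$, which is an average of them. Hence $\|B\|$ is at most $L$,
and by \eqref{eq:B} it is at most $\|\nabla^2\Fb(w^*)\|+M\delta/2$. This proves the
last assertion of the theorem, and in particular $\|g\|\le L\|e\|$.

\medskip
\emph{The variance inequality.} If $\overline Z$ is the mean of vectors
$Z_i=Z(x_i,y_i)$ over a batch of size $N$, and $c$ is a fixed vector, then
\[
  \E\|\overline Z-c\|^2\le\|\E Z_i-c\|^2+\frac1N\trCov(Z_i).
\]
To see this, expand the square. The cross terms between distinct centered samples
vanish for independent draws, and equal $-\trCov(Z_i)/(n-1)\le0$ for draws without
replacement from $n$ points. Apply the inequality to $Z_i=\nabla^2\Fb_i(w_k)e$ with
$c=g$. The bias has norm at most $\frac M2\|e\|^2$ by \eqref{eq:B}, and by A4
\[
  \trCov(Z_i)=e^T\,\E[(\nabla^2F_i(w_k)-\nabla^2F(w_k))^2]\,e\le\sigma^2\|e\|^2 .
\]
Apply it also to $Z_i=\nabla\Fb_i(w_k)$, with $c=g$ and with $c=0$, using A2. Since
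$\E\|Y\|\le(\E\|Y\|^2)^{1/2}$, we get
\begin{equation}\label{eq:moments}
  \E_k\|He-g\|\le\tfrac M2\|e\|^2+s\|e\|,\qquad
  \E_k\|\hat g-g\|\le t,\qquad
  \E_k\|\hat g\|^2\le\mu^2\|e\|^2+t^2 .
\end{equation}

\medskip
\emph{The identity.} For any $p_k$,
\[
  e+\alpha_kp_k=H^{-1}\big[(He-g)+(1-\alpha_k)g\big]+\alpha_k(p_k+H^{-1}g).
\]
Because $H\succeq mI$, it follows that
\begin{equation}\label{eq:step}
  \|w_{k+1}-w^*\|\le\frac{\|He-g\|+|1-\alpha_k|\,\|g\|}{m}
  +\alpha_k\|p_k+H^{-1}g\| .
\end{equation}
By (d),
\[
  m\|p_k+H^{-1}g\|\le\|Hp_k+g\|\le\|\hat g-g\|+\|\hat g\|^2 .
\]
Taking expectations in \eqref{eq:step} and inserting \eqref{eq:moments} gives
\[
  m\,\E_k\|w_{k+1}-w^*\|\le\tfrac M2\|e\|^2+\big(s+L|1-\alpha_k|\big)\|e\|
  +\alpha_k\big(t+t^2+\mu^2\|e\|^2\big),
\]
which is \eqref{eq:bound} with the constants \eqref{eq:constants}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowrank}}\label{app:lowrank}

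\begin{proof}
Inequality \eqref{eq:step} uses only $H\succeq mI$, so it also holds with
$\widetilde H=H_k^{(r)}+\gamma I$ and $\gamma$ in place of $H$ and $m$. We have
\[
  \|\widetilde He-g\|\le\|He-g\|+\|\widetilde H-H\|\,\|e\|,\qquad
  \|p_k+\widetilde H^{-1}g\|\le\|\hat g-g\|/\gamma,
\]
and $\E_k\|\widetilde H-H\|=\Delta$. Now take expectations, and apply
\eqref{eq:mu} and the first two estimates in \eqref{eq:moments}. Those estimates
require only stationarity and A2--A4.
\end{proof}

\subsection{Proof of Theorem \ref{thm:krylov}}\label{app:krylov}

\begin{lemma}\label{lem:ptolemy}
Let $\|\cdot\|_*$ be a norm induced by an inner product, and let $\theta\ge0$. If
$\|y\|_*\le\|\hat g\|_*$ and $\|y-\hat g\|_*\le\theta\|\hat g\|_*$, then for every
vector $g$,
\[
  \|y-g\|_*\le\|\hat g-g\|_*+\theta\|g\|_* .
\]
\end{lemma}

\begin{proof}
If $\hat g=0$, then $y=0$ and the claim is clear. Otherwise, divide Ptolemy's
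inequality
\[
  \|y-g\|_*\|\hat g\|_*\le\|\hat g-g\|_*\|y\|_*+\|y-\hat g\|_*\|g\|_*
\]
by $\|\hat g\|_*$. We recall the classical proof of that inequality. It is trivial
if one of $y,\hat g,g$ is zero. Otherwise it is the triangle inequality for their
images under the inversion $u\mapsto u'=u/\|u\|_*^2$, because
$\|u'-z'\|_*=\|u-z\|_*/(\|u\|_*\|z\|_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:krylov}]
Fix the batches. Put $\|u\|_*^2=u^TH^{-1}u/m$ for CG, and $\|u\|_*=\|u\|/m$ for
MINRES and GMRES. In both cases $H\succeq mI$ gives
\begin{equation}\label{eq:norms}
  \|H^{-1}u\|\le\|u\|_*\le\|u\|/m .
\end{equation}
The defining property of each solver \cite[Chapter 6]{Saad} is that $p_k$ minimizes
$\|Hp+\hat g\|_*$ over
$\mathcal K=\operatorname{span}\{\hat g,H\hat g,\dots,H^{r-1}\hat g\}$. Thus
$y=-Hp_k$ is the orthogonal projection of $\hat g$ onto $H\mathcal K$ in the
corresponding inner product, and $\|y\|_*\le\|\hat g\|_*$.

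If $q$ is a polynomial of degree at most $r$ with $q(0)=1$, then
$\hat g-q(H)\hat g\in H\mathcal K$. Expanding in an eigenbasis of $H$, we find
\[
  \|y-\hat g\|_*\le\|q(H)\hat g\|_*
  \le\max_{\lambda\in\operatorname{spec}H}|q(\lambda)|\;\|\hat g\|_* .
\]
Let $a$ be the least eigenvalue of $H$, so that its spectrum lies in
$[a,\kappa a]$. If $\kappa=1$, take $q(\lambda)=1-\lambda/a$. Otherwise make the
standard choice
\[
  q(\lambda)=C_r\Big(\frac{\kappa+1-2\lambda/a}{\kappa-1}\Big)\Big/
  C_r\Big(\frac{\kappa+1}{\kappa-1}\Big),
\]
where $C_r$ is the Chebyshev polynomial of degree $r$. On $[a,\kappa a]$ the
numerator has modulus at most one. The denominator equals
$(\rho^r+\rho^{-r})/2=1/\theta$. In either case
$\|y-\hat g\|_*\le\theta\|\hat g\|_*$.

Lemma~\ref{lem:ptolemy} and \eqref{eq:norms} now give
\[
  \|p_k+H^{-1}g\|=\|H^{-1}(y-g)\|\le\|y-g\|_*
  \le\frac{\|\hat g-g\|+\theta\|g\|}{m}.
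\]
By \eqref{eq:moments} and \eqref{eq:mu}, the expectation of the right side is at
most $(t+\theta\mu\|e\|)/m$. Taking expectations in \eqref{eq:step}, and using the
first estimate in \eqref{eq:moments} and $\|g\|\le L\|e\|$, completes the proof.
\end{proof}

\end{document}
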